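# Prepaid Privacy: The Value of Pay-as-you-Go Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy filter lets an analyst choose each privacy parameter after seeing earlier answers. Much is known about what this freedom costs. We ask what it buys: could an analyst who must fix all of her parameters in advance, but may redesign her queries completely, do equally well? For Laplace queries of sensitivity one, a dataset of $n$ rows and a budget $(\varepsilon,\delta)$ with $\varepsilon\le1$, we show that the freedom is worth a factor of
$$\Theta\big(\log\min\{\log(\varepsilon/\delta),\ \varepsilon n\}\big)$$
in $\varepsilon$. We construct a single fixed schedule of parameters that, at this price, reproduces the exact output distribution of every analyst under every valid filter, on every dataset. We then give a task on which every fixed schedule must pay this price, although one adaptive choice of parameter avoids it. When $n$ is large enough, the separation persists, up to a factor of $\log\log\log(\varepsilon/\delta)$, even if each prepaid step may be an arbitrary pure private mechanism on exponentially many counts.

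## 1 Introduction

Most differentially private computations [DMNS06] are assembled from simple steps, and their guarantees come from composition theorems. The classical theorems [DRV10, KOV15, MV16] let each step depend on earlier answers, but they take the list of privacy parameters as given. Rogers, Roth, Ullman and Vadhan [RRUV16] removed this restriction. Their *privacy filter* watches the parameters as they are chosen and ends the interaction before a budget is overrun.

Later work has concentrated on the cost of this freedom. Rényi accounting [FZ21], advanced composition [WRRW23] and Gaussian accounting [ST22, KTH23] remain valid as filters, while exact accounting in general does not [RHL+26, TKRH26]. These results compare two bounds for the same sequence of parameters. They do not say whether a filter lets an analyst accomplish anything new.

The following example suggests that it might. Some rows of a dataset hold a common word and the others are blank. The length $L$ of the word is unknown, but the number of rows that hold it is $m=\kappa L$, for a known $\kappa=\Theta(1/\varepsilon)$.

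> **ReadWord**$(x)$:
> Count the non-blank rows with Laplace noise of parameter $\varepsilon/6$, and round to find $m$ and $L$.
> For each of the $8L$ bits of an error-correcting encoding, count the rows whose word has that bit set, with parameter $10/m$.
> Decode and output the word.

A short word calls for a few accurate answers, and a long word for many rough ones. Either way the parameters sum to at most $\varepsilon$. An analyst who pays in advance seems to need a separate supply of queries for each possible length. However, she need not imitate ReadWord. She can average rough answers, pack several bits into an accurate one, or ask entirely different questions. In this paper we determine how much such redesign can achieve.

The question makes sense only relative to a set of allowed steps, since an entire filtered interaction is itself one private mechanism. We begin with the steps in the motivating examples of [RRUV16], real-valued queries answered with Laplace noise. As in [Ste25], we allow any query of sensitivity one.

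### 1.1 Our Results

Let $\ell=\log(\varepsilon/\delta)$ and $\Gamma=\min\{\ell,\varepsilon n\}$. We ask for the least $K$ such that anything done under a valid $(\varepsilon,\delta)$ filter can also be done with fixed parameters that compose to $(K\varepsilon,\delta)$.

1. **A universal schedule** (Theorem 5.1). The factor $K=O(\log\Gamma)$ suffices. The schedule does not depend on the analyst or the filter, apart from a bound on the number of rounds, and the simulation has no error.
2. **A matching lower bound** (Theorem 6.1). Solving the task of ReadWord requires $K=\Omega(\log\Gamma)$. This holds even if the schedule is random, is charged by the optimal composition theorem, and may be used in an adaptively chosen order.
3. **Richer mechanisms do not close the gap** (Theorem 6.5). Suppose that each prepaid step may be any pure private mechanism on $N$ counts. This covers the vector Laplace mechanism, report-noisy-max and AboveThreshold applied to counting queries. Even for $N=\exp(\Theta((\varepsilon n/\ell)^2))$, some task requires $K=\Omega(\log\ell/\log\log\ell)$ when $n$ is large enough.

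For constant $\varepsilon$, adaptive parameters are therefore worth a factor $\Theta(\log\log n)$ when $\delta=1/\mathrm{poly}(n)$, and $\Theta(\log n)$ when $\delta=0$. If all the prepaid parameters must be equal, as in the two examples of [RRUV16], the factor for large $n$ rises to $\Theta(\sqrt\ell)$ (Theorem 6.4). We have not optimized the constants, which are large, and we make no claims about running time.

The closest earlier result is due to Leeman and Manurangsi [LM25, Lemma 14]. They observe that *Gaussian* queries with unequal budgets can be simulated with equal budgets at twice the total cost, because an average of Gaussians is Gaussian. They note that this reduction does not work for Laplace noise. Our lower bound shows that, for $(\varepsilon,\delta)$ budgets, no constant-factor reduction exists. We know of no earlier proof that filters extend what an analyst can do.

## 2 Privacy Preliminaries

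Logarithms are natural unless a base is shown. Datasets $x,x'\in\mathcal X^n$ are *neighbors* if they differ in one row. The *sensitivity* of $q:\mathcal X^n\to\mathbb R$ is its largest change between neighbors. A *counting query* counts the rows that satisfy a predicate.

**Definition 2.1** ([DMNS06]). We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathcal M(x)\approx_{\varepsilon,\delta}\mathcal M(x')$ for all neighbors. We write $\eta$-DP for $(\eta,0)$-DP.

A *Laplace query with parameter $\eta$* returns $q(x)+\mathrm{Lap}(1/\eta)$, where $q$ has sensitivity at most one and the noise has density $\frac\eta2e^{-\eta|z|}$. It is $\eta$-DP. Its parameter can be *rounded up* to any $\eta'\ge\eta$: ask $(\eta/\eta')q$ with parameter $\eta'$ and rescale the answer.

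We use group privacy: if $\mathcal M$ is $\eta$-DP and $x,x'$ differ in $m$ rows, then $\mathcal M(x)\approx_{m\eta,0}\mathcal M(x')$. We also use the following bound.

**Lemma 2.2** ([BS16]). If $P\approx_{\eta,0}Q$ and $t>0$, then
$$\mathbb E_P\big[(dP/dQ)^t\big]\le \exp\big(\min\{t\eta,\ t(t+1)\eta^2/2\}\big),\qquad \mathrm{KL}(P\|Q)\le\min\{\eta,\eta^2/2\}.$$

Finally, data processing gives, for every event $E$,
$$P(E)\log\frac1{Q(E)}\le \mathrm{KL}(P\|Q)+\log2. \tag{1}$$
Fano's inequality is a special case: if a uniform $L$-bit word $w$ can be guessed from $Y$ with probability $p$, then $pL\log 2\le I(w;Y)+\log2$.

## 3 Composition with Prepaid Parameters

Throughout, $0<\varepsilon\le1$, $\ell=\log(\varepsilon/\delta)\ge12$ and $\varepsilon n\ge2$. We put
$$\Gamma=\min\{\ell,\varepsilon n\},\qquad \theta=\varepsilon/(2\ell).$$
When $\delta=0$ we take $\ell=\infty$ and $\theta=0$. All hidden constants are absolute.

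### 3.1 Definitions

An *analyst* with horizon $k$ tosses her coins and then interacts with an unknown dataset for at most $k$ rounds. In round $i$ she uses her coins and the earlier answers to choose $\eta_i>0$ and an $\eta_i$-DP mechanism, and she receives its output. Her *view* consists of the coins and the answers. A *Laplace analyst* asks only Laplace queries. A *counting analyst* is a Laplace analyst whose queries are all counting queries.

A *filter* decides from $\eta_1,\dots,\eta_i$ whether to halt before round $i$ is answered. It is *valid* for $(\varepsilon,\delta)$ if the view of every analyst is then $(\varepsilon,\delta)$-DP. The point-wise notion of validity in [RRUV16] implies this one.

**Definition 3.1** (Simulation). An analyst $\mathcal B$ *simulates* $\mathcal A$ with error $\beta$ if, on every dataset, the output of $\mathcal B$ is within total variation distance $\beta$ of the view of $\mathcal A$.

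One simulator must work for all datasets. By contrast, the reduction to randomized response in [KOV15] is given a pair of neighbors.

**Definition 3.2** (Safe schedule). A *schedule* is a finite sequence of positive numbers $(\eta_i)$. It is *$K$-safe*, for $K\ge1$, if $(Z_i)_i\approx_{K\varepsilon,\delta}(1+Z_i)_i$ for independent $Z_i\sim\mathrm{Lap}(1/\eta_i)$.

Safety asks only that repeating one counting query with these parameters be private. Hence every schedule that a composition theorem certifies as $(K\varepsilon,\delta)$-DP is $K$-safe. Likewise, every sequence that a valid $(\varepsilon,\delta)$ filter lets through is $1$-safe, because a non-adaptive analyst could request it.

**Definition 3.3** (Prepaid analyst). An analyst *follows* a schedule if she always uses exactly its parameters, in order. She is *$K$-prepaid* if she chooses a $K$-safe schedule using only her coins, and then uses each entry at most once, in any adaptively chosen order.

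Our simulators follow a deterministic schedule. Our lower bounds hold for all prepaid analysts, including those who stop early.

### 3.2 Focusing on an Additive Cost

Up to constants, safety is governed by the cost
$$c_s(\eta)=\min\{\eta,\ \eta^2/s\},\qquad c_0(\eta)=\eta .$$
One direction is the Rényi filter argument of [FZ21].

**Lemma 3.4.** Let $\delta>0$ and $0<s\le\varepsilon$. If an analyst always satisfies $\sum_ic_s(\eta_i)\le B$, then her view is $(B+s\ell,\delta)$-DP.

*Proof.* Fix two neighbors, let $\mathrm{Loss}_i$ be the privacy loss in round $i$, and let $\mathrm{Loss}=\sum_i\mathrm{Loss}_i$. Lemma 2.2 with $t=1/s\ge1$ gives $\mathbb E[e^{\mathrm{Loss}_i/s}\mid\text{past}]\le e^{c_s(\eta_i)/s}$. The past determines $\eta_i$, so $\exp(\sum_{j\le i}(\mathrm{Loss}_j-c_s(\eta_j))/s)$ is a supermartingale. Hence $\mathbb E e^{\mathrm{Loss}/s}\le e^{B/s}$. For $a=B+s\ell$, the additive error in Definition 2.1 is
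$$\mathbb E(1-e^{a-\mathrm{Loss}})_+\le\mathbb E(\mathrm{Loss}-a)_+\le s\,\mathbb Ee^{(\mathrm{Loss}-a)/s}\le se^{-\ell}\le\delta.\qquad\square$$

The converse uses Montgomery-Smith's block argument for Rademacher sums [Mon90]. Let $C_0=1536$.

**Lemma 3.5.** Every $K$-safe schedule satisfies
$$\sum_ic_{K\theta}(\eta_i)\le C_0K\varepsilon\qquad\text{and}\qquad\sum_i\eta_i^2\le(C_0K\varepsilon)^2 .$$

*Proof.* The second bound follows from the first, because $\eta^2=c_{K\theta}(\eta)\max\{\eta,K\theta\}$. If $\delta=0$, safety means $\sum_i\eta_i\le K\varepsilon$. So suppose that $\delta>0$.

Let $\xi_i=\pm1$ record whether the $i$th coordinate exceeds $1/2$. The privacy loss of $\xi$ is $\sum_ia_i\xi_i$, where $a_i=\log(2e^{\eta_i/2}-1)\ge\eta_i/2$. Let $p$ be the probability, under $(1+Z_i)_i$, that this loss is at least $2K\varepsilon$. Safety gives $p\le e^{-K\varepsilon}p+\delta$, so $p\le2\delta/\varepsilon=2e^{-\ell}$. Each $\xi_i$ is biased towards $+1$, so uniform signs $\sigma_i$ also satisfy
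$$\Pr\Big[\sum_ia_i\sigma_i\ge2K\varepsilon\Big]\le2e^{-\ell}.$$

Let $t=\lfloor\ell/3\rfloor\ge\ell/4$, and take at most $t$ disjoint blocks $I$ of indices. By the Paley–Zygmund inequality and symmetry, $\sum_{i\in I}a_i\sigma_i\ge\|a_I\|_2/2$ with probability at least $3/32$. The indices outside the blocks contribute a nonnegative amount with probability at least $1/2$. Since $\frac12(3/32)^t>2e^{-\ell}$, we conclude that
$$\sum_I\|\eta_I\|_2\le 2\sum_I\|a_I\|_2<8K\varepsilon .$$

Put $s=8K\varepsilon/t$. There cannot be $t$ disjoint blocks with $\|\eta_I\|_2\ge s$. So fewer than $t$ entries are at least $s$, and they sum to less than $8K\varepsilon$. Group the other entries greedily into blocks of squared norm in $[s^2,2s^2)$, with a remainder of squared norm below $s^2$. This shows that their squares sum to at most $2ts^2$. Hence $\sum_ic_s(\eta_i)\le24K\varepsilon$. Finally, $s\le64K\theta$, so $c_{K\theta}\le64c_s$. $\square$

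## 4 Sampling Preliminaries

We will need to exchange Laplace queries of one size for queries of another, with no error. We first show how to toss a coin whose bias depends on the data.

**Lemma 4.1.** Let $p:\mathcal X^n\to[1/4,3/4]$ have sensitivity at most $\gamma\sqrt M/10$. Then $M$ Laplace queries with parameter $\gamma$ suffice to toss a coin that shows heads with probability exactly $p(x)$.

*Proof.* The average of $M$ independent $\mathrm{Lap}(1/\gamma)$ variables has a symmetric log-concave density $f$, a log-concave distribution function $F$, and variance $v=2/(M\gamma^2)$. A density bounded by $f(0)$ has variance at least $1/(12f(0)^2)$, so $f(0)\ge1/\sqrt{12v}$.

Since $f/F$ is nonincreasing, $f(z)\ge2f(0)F(z)$ for $z\le0$. By symmetry, $f\ge f(0)/2$ between the quartiles. Thus $F^{-1}$ has Lipschitz constant at most $2\sqrt{12v}<10/(\gamma\sqrt M)$ on $[1/4,3/4]$.

The query $F^{-1}(p(x))$ therefore has sensitivity at most one. Ask it $M$ times. The average answer is positive with probability $p(x)$. $\square$

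One such coin turns an approximate sampler into an exact one. The device is related to the one-bit rejection sampling of [BS15], but it never rejects, and so it fits within a fixed schedule.

**Lemma 4.2.** Let $P_x,Q_x$ be distributions with $r_x=dP_x/dQ_x\in[3/4,5/4]$. Suppose that $x\mapsto\log r_x(y)$ has sensitivity at most $2\eta$ for each $y$, and that $\gamma\sqrt M\ge25\eta$. Then two independent samples from $Q_x$, followed by $M$ Laplace queries with parameter $\gamma$, suffice to sample exactly from $P_x$.

*Proof.* Given the samples $Y_1,Y_2$, output $Y_1$ with probability
$$p(x)=\tfrac12\big(1+r_x(Y_1)-r_x(Y_2)\big),$$
and otherwise output $Y_2$. This probability lies in $[1/4,3/4]$ and has sensitivity at most $\frac54\cdot2\eta$, so Lemma 4.1 applies. By symmetry, the output has density $1+r_x(y)-\mathbb E\,r_x(Y_2)=r_x(y)$ with respect to $Q_x$. $\square$

**Lemma 4.3** (Splitting). For $\gamma\le\eta$, a Laplace query with parameter $\eta$ can be simulated exactly by $3\lceil625\eta^2/\gamma^2\rceil$ Laplace queries with parameter $\gamma$.

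*Proof.* Let $M=\lceil625\eta^2/\gamma^2\rceil$, and let $P_x$ be the law of $q(x)+\mathrm{Lap}(1/\eta)$. To sample from $Q_x$, ask $q$ a total of $M$ times, average the answers to get $q(x)+W$, and add fresh $\mathrm{Lap}(1/\eta)$ noise. We have
$$\mathbb Ee^{\pm8\eta W}=\Big(1-\frac{64\eta^2}{M^2\gamma^2}\Big)^{-M}\le e^{128/625}<\frac54 .$$
Jensen's inequality then gives $\mathbb Ee^{\eta|W|}\le(5/2)^{1/8}<5/4$ and $\mathbb Ee^{-\eta|W|}>4/5$. The ratio $dQ_x/dP_x$ lies between these two expectations. Both densities change by a factor of at most $e^\eta$ between neighbors. Now apply Lemma 4.2. $\square$

## 5 A Universal Schedule for Privacy Filters

**Theorem 5.1.** For every $k$ there is a schedule, depending only on $\varepsilon,\delta,n,k$, with the following properties.

1. The view of every analyst who follows it is $(O(\varepsilon\log\Gamma),\delta)$-DP.
2. Every Laplace analyst with horizon $k$ whose parameter sequence is always $1$-safe is simulated with error $0$ by a Laplace analyst who follows it.

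The second property covers every Laplace analyst under every valid $(\varepsilon,\delta)$ filter. The privacy bound does not depend on $k$.

The last step of the proof uses the familiar ruler sequence, which also underlies the universal sequences of [BCDE14]. Alone, it would pay for every scale of parameter that the analyst might use. The first two steps reduce the number of scales to $O(\log\Gamma)$.

*Proof.* In this proof, "cost" means $c_\theta$. By Lemma 3.5, the analyst's total cost is at most $B=C_0\varepsilon$. Let $\rho=1/(10n)$. Call a query *small* if $\eta\le\theta$, *medium* if $\theta<\eta<\rho$, and *large* otherwise.

**Step 1: Merging the medium queries.** This step is needed only if $\theta<\rho$. Fix the analyst's coins, and ask the large queries unchanged. Divide the other queries into consecutive batches. A batch ends as soon as its cost reaches $\rho$, the next query is large, or the analyst stops. Every batch costs less than $2\rho$, and there are at most $B/\rho+1$ batches.

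Given the history before a batch, let $P_x$ be the law of the batch's transcript. Let $Q_x$ be its law when the medium queries are instead answered from a fixed dataset $x_0$. Sampling from $Q_x$ requires only small queries to $x$, of total cost less than $2\rho$. For a transcript with answers $y_i$,
$$\log\frac{dP_x}{dQ_x}=\sum_{i\text{ medium}}\eta_i\big(|y_i-q_i(x_0)|-|y_i-q_i(x)|\big).$$
This has sensitivity at most $2\rho$ and absolute value at most $2\rho n=1/5$. So Lemma 4.2 samples exactly from $P_x$, using two runs of $Q_x$ and one large query with parameter $25\rho$.

Each batch now costs at most $29\rho$. We obtain an exact simulator with no medium queries, total cost $O(\varepsilon)$ and horizon at most $k'=4k^2$.

**Step 2: Equalizing the small queries.** This step is needed only if $\theta>0$. Choose $0<\gamma<\theta$ with $k'\gamma^2\le\varepsilon\theta$. Round every parameter below $\gamma$ up to $\gamma$, which adds at most $\varepsilon$ to the cost. Apply Lemma 4.3 to every other small query, which multiplies its cost by at most $3\cdot626$.

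The total cost is now at most some $B'=O(\varepsilon)$, where we take $B'\ge\varepsilon$. Every parameter either equals $\gamma$ or lies in $[\rho_0,B']$, where $\rho_0=\max\{\theta,\rho\}$.

**Step 3: The schedule.** The schedule has slots of the sizes $2^j\rho_0$ for $0\le j\le\lceil\log_2(B'/\rho_0)\rceil$, and also of size $\gamma$ if $\theta>0$. Since $\varepsilon/\rho_0\le10\Gamma$, there are $O(\log\Gamma)$ sizes. For each size $s$, place a slot of that size at every multiple of $c_\theta(s)$ in the time interval $(0,2B']$. List the slots in order of time, breaking ties arbitrarily.

The simulator starts at time $0$. To serve a query with parameter $\eta$, it rounds $\eta$ up to the nearest size $s$ and waits for the first slot of that size at a strictly later time. In all unused slots it asks the zero query. The wait is at most $c_\theta(s)\le2c_\theta(\eta)$, so every query is served by time $2B'$.

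The slots of any one size have total cost at most $2B'$, so the whole schedule costs $O(\varepsilon\log\Gamma)$. The first property follows from Lemma 3.4 with $s=\theta$, or from basic composition if $\delta=0$. $\square$

When $\varepsilon n\ge\ell/5$, Step 1 is absent. The simulator then answers each query before seeing the next, and each query it asks is a function of a single query of the analyst.

## 6 Lower Bounds for Prepaid Analysts

### 6.1 Laplace Queries

We now show that Theorem 5.1 is optimal.

**Theorem 6.1.** For large enough $\Gamma$, there are a data universe and a counting analyst who always satisfies $\sum_i\eta_i\le\varepsilon$, such that every $K$-prepaid Laplace analyst who simulates her with error $1/4$ has $K=\Omega(\log\Gamma)$.

This analyst passes the basic composition filter of [RRUV16], which is valid even for $\delta=0$.

The proof uses two lemmas. Let $\kappa=\lceil480/\varepsilon\rceil$. The first lemma reads a popular value through an error-correcting code, as in [BS15].

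**Lemma 6.2.** Suppose that exactly $m$ rows lie in a set $\mathcal X_0$, that they all equal $z$, and that $m$ and $\mathcal X_0$ are known. For any $f:\mathcal X_0\to\{0,1\}^L$, one can recover $f(z)$ from $8L$ counting queries with parameter $10/m$, with failure probability at most $e^{-2L}$.

*Proof.* By the Gilbert–Varshamov bound there is a code $\{0,1\}^L\to\{0,1\}^{8L}$ with distance greater than $2L$. For each position, count the rows $z'\in\mathcal X_0$ for which the encoding of $f(z')$ has a one there, and compare the answer with $m/2$. The resulting bits are wrong independently, each with probability $e^{-5}/2$. Decoding fails with probability at most $\binom{8L}{L}(e^{-5}/2)^L\le(4e^{-4})^L\le e^{-2L}$. $\square$

The second lemma says that one schedule cannot be efficient at many scales. For $\Lambda\ge1$, let
$$G_\Lambda(u)=\min\{u^2,\ u,\ \sqrt{\Lambda u}\}.$$

**Lemma 6.3.** Let $m_1,\dots,m_J>0$ satisfy $m_{j+1}=2m_j$ and $K\theta m_J\le1$. Suppose that a random $K$-safe schedule satisfies
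$$\mathbb E\sum_iG_\Lambda(\eta_im_j)\ge\frac{m_j}{6\kappa}\qquad\text{for every }j.$$
Then $K=\Omega\big(J/(1+\log\Lambda)\big)$.

*Proof.* Fix $\eta$ and put $u_j=\eta m_j$. Then
$$\sum_j\frac{G_\Lambda(u_j)}{m_j}=\eta\sum_j\min\big\{u_j,\ 1,\ \sqrt{\Lambda/u_j}\big\}.$$
In the last sum, the terms with $u_j\le1$ contribute at most $2$. Those with $1<u_j\le\Lambda$ contribute at most $1+\log_2\Lambda$, and the others at most $4$. The same sum is also at most $\sum_ju_j\le2\eta m_J$. Hence the display is at most $(7+\log_2\Lambda)\,c_{K\theta}(\eta)$. Summing over the schedule, taking expectations and applying Lemma 3.5 gives
$$\frac J{6\kappa}\le(7+\log_2\Lambda)\,C_0K\varepsilon.\qquad\square$$

*Proof of Theorem 6.1.* Let $L$ range over the powers of two in $[8,\sqrt\Gamma]$. For $w\in\{0,1\}^L$, let $x(w)$ have $m=\kappa L\le n$ rows equal to $w$ and all other rows blank.

The analyst is ReadWord. She rounds her first answer to the nearest possible value of $m$ and then applies Lemma 6.2. Her parameters always sum to $\varepsilon/6+80/\kappa\le\varepsilon/3$. On $x(w)$ she recovers $w$ with probability at least $0.9$, so a simulator recovers it with probability at least $0.65$.

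Fix the simulator's coins, and hence its schedule. Fix $L$, let $w$ be uniform, and let $p_L$ be the probability of recovering $w$. Any two datasets $x(w)$ differ in at most $m$ rows. So on these datasets, each query takes values in an interval of length $m$.

Given the past, the information that an answer carries about $w$ is at most the largest KL divergence of its possible laws from any fixed reference law. Put $u=\eta m$. We use two reference laws.

- The Laplace law centered at the midpoint of the interval gives the bound $u^2/8$.
- The upper envelope of the Laplace densities centered in the interval has mass $1+u/2$. Normalizing it gives the bound $\log(1+u/2)$.

Each entry of the schedule is used at most once. Whatever the order of use, the chain rule and Fano's inequality give
$$(p_LL-1)\log2\le\sum_i\min\Big\{\frac{(\eta_im)^2}8,\ \log\Big(1+\frac{\eta_im}2\Big)\Big\}\le\sum_iG_1(\eta_im). \tag{2}$$
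Averaged over the coins, the left side is at least $L/6=m/(6\kappa)$.

We may assume that $K\le\log\Gamma$. Then $K\theta\kappa\sqrt\Gamma\le1$ for large $\Gamma$. Lemma 6.3 applies with $\Lambda=1$ and $J=\Omega(\log\Gamma)$. $\square$

The same tools settle the case of equal parameters.

**Theorem 6.4.** Let $\delta>0$, let $\ell$ be large enough, and let $\varepsilon n\ge\ell^3$. If all entries of a schedule must be equal, then Theorems 5.1 and 6.1 hold with $\sqrt\ell$ in place of $\log\Gamma$.

*Proof.* For the upper bound, choose $\gamma$ with $k\gamma^2\le\varepsilon^2$, and round up or split every query to parameter $\gamma$. By Lemmas 3.5 and 4.3, a fixed number $M$ of slots suffices, with $M\gamma^2=O(\varepsilon^2)$. Apply Lemma 3.4 with $s=\varepsilon/\sqrt\ell$.

For the lower bound, use ReadWord with the two lengths $8$ and $\lceil\ell^2\rceil$, and assume that $K\le\sqrt\ell$. For some value of the simulator's coins, the two success probabilities sum to at least $1.3$, so both are at least $0.3$. Suppose that the schedule then consists of $M$ copies of $\gamma$.

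For the short words, (2) gives $M\gamma^2=\Omega(\varepsilon^2)$. For the long words, (2) and $\gamma\le C_0K\varepsilon$ give $M=\Omega(\ell^2/\log\ell)$, so $M\ge\ell$. By Lemma 3.5,
$$C_0K\varepsilon\ge\min\Big\{M\gamma,\ \frac{M\gamma^2}{K\theta}\Big\}=\Omega\big(\varepsilon\min\{\sqrt\ell,\ \ell/K\}\big).$$
Hence $K=\Omega(\sqrt\ell)$. $\square$

### 6.2 Arbitrary Mechanisms on Counts

One might suspect that Theorem 6.1 depends on releasing one number at a time, since report-noisy-max over all words can recover the word in one step. We show that the separation survives such mechanisms.

An *$N$-count mechanism with parameter $\eta$* is any $\eta$-DP mechanism that depends on the dataset only through $N$ counting queries. The analyst may choose new counting queries in each round.

**Theorem 6.5.** Let $\delta>0$, let $\ell$ be large enough, and let $\varepsilon n\ge\ell\sqrt{\ell+\log N}$. There are a data universe and a counting analyst under a valid $(\varepsilon,\delta)$ filter, such that every $K$-prepaid analyst who uses $N$-count mechanisms and simulates her with error $1/4$ has
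$$K=\Omega(\log\ell/\log\log\ell).$$

By the remark after Theorem 5.1, $1$-count mechanisms achieve $K=O(\log\ell)$ here. We do not know whether the factor $\log\log\ell$ can be removed.

The task is a form of pointer chasing [NW93], in which each pointer is split between two groups of rows by an index gadget [RM99]. A count can reach a pointer only after the analyst has learned a long address, and she cannot afford many addresses.

**The task.** Put
$$\lambda=\lfloor\tfrac12\log_2\ell\rfloor,\qquad D=\lceil12\ell+2\log_2N\rceil,\qquad h=\big\lceil100\sqrt{2^\lambda D\ell}/\varepsilon\big\rceil,\qquad\Lambda=6\log\ell .$$
Let the depth $d$ be a power of two in $[2^{\lambda/2},2^\lambda]$, and put $L=\lambda d$ and $m=\kappa L$. For large $\ell$ we have $\ell^{1/4}\le L\le\ell$ and $h+m\le n$.

Consider the complete $2^\lambda$-ary tree of depth $d$. We call its internal vertices *nodes*. There are fewer than $2^L$ of them.

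- An *address book* $A$ gives each node $v$ an address $a_v\in\{0,1\}^D$.
- A *table* $T$ gives each node a function $T_v:\{0,1\}^D\to\{0,1\}^\lambda$.

The *pointer* $b_v=T_v(a_v)$ names a child of $v$. Following the pointers from the root gives a path $v_0,\dots,v_d$, and the goal is to output the leaf $v_d$. The dataset $x(A,T)$ has $h$ rows equal to $A$, $m$ rows equal to $T$, and all other rows blank. The universe is the disjoint union of the blank row and the address books and tables of all the allowed depths.

The next lemma says that no step, however large its parameter, is worth more than $\Lambda$ nats about the leaf.

**Lemma 6.6.** Let $K\le\log\ell$. Fix $d$, and fix the coins of a $K$-prepaid analyst who uses $N$-count mechanisms. Let $p$ be her probability of success when $A$ and $T$ are uniform and independent, and let $u_i=\eta_im$. Then
$$pL\log2\le\sum_i\min\{u_i^2,u_i,\Lambda\}+\Lambda+2\log2 .$$

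*Proof.* We may assume that she uses her whole schedule. Call a step *heavy* if $u_i>\Lambda$, and *light* otherwise. Let $R$ be the number of heavy steps. For large $\ell$ we have $K\theta m\le1$, so each heavy step has $\eta_i\ge K\theta$. Lemma 3.5 then gives, for large $\ell$,
$$R\le2C_0\ell,\qquad h^2\sum_i\eta_i^2\le\ell^2D. \tag{3}$$

**A two-party protocol.** Consider a modified experiment in which the light steps are run with the table rows made blank. By group privacy, Lemma 2.2 and the chain rule, the joint laws of $A$, $T$ and the answers satisfy
$$\mathrm{KL}(\text{real}\,\|\,\text{modified})\le\sum_{i\text{ light}}\min\{u_i^2,u_i\}. \tag{4}$$
We bound the probability of success in the modified experiment.

This experiment can be run by Alice, who holds $A$, and Bob, who holds $T$. In a light step, Alice samples the answer and announces it. In a heavy step, Bob first announces the values of the $N$ predicates on the row $T$. Alice can then compute all the counts, and she samples and announces the answer.

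The likelihood of a transcript is a function of $A$ times the indicator that $T$ agrees with Bob's announcements. So, given any prefix of the transcript, $A$ and $T$ are independent, and $T$ is uniform among the tables that agree with it.

For $r\le R$, let $\Pi_r$ and $\Pi_r^+$ be the transcripts just before and just after Bob's $r$th announcement. Let $\Pi_{R+1}$ be the full transcript. Define
$$H_r(v)=\big\{a:\ \Pr[a_v=a\mid\Pi_r]\ge2^{-D/2}\big\},$$
a set of at most $2^{D/2}$ addresses. Say that $v$ is *exposed at time $r$* if $a_v\in H_r(v)$.

Let $\tau_0=\emptyset$. For $1\le r\le R$, let $\tau_r$ consist of the nodes exposed at some time up to $r$, together with their ancestors. Let $\tau_{R+1}$ be $\tau_R$ together with the nodes above the leaf that the analyst outputs. Each $\tau_r$ is determined by $(A,\Pi_r)$.

**Few nodes are exposed.** Let $s=\lceil\ell^3\rceil$. Suppose that Alice ran the protocol on a fixed address book instead of $A$, while the sets $H_r(v)$ remained the same functions of the transcript. The transcript would then be independent of $A$. So at least $s$ nodes would be exposed at time $r$ with probability at most $(2^{L-D/2})^s\le2^{-sD/4}$.

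Replacing the address book changes $h$ rows. By Lemma 2.2 with $t=1$ and by (3), the likelihood ratio of the modified experiment with respect to this one has second moment at most $e^{\ell^2D}$. By Cauchy–Schwarz, the probability of the same event in the modified experiment is at most $e^{\ell^2D/2}2^{-sD/8}\le2^{-D}$. Since $(Rs+1)d\le\ell^5$ for large $\ell$,
$$\Pr\big[|\tau_{R+1}|>\ell^5\big]\le R\,2^{-D}. \tag{5}$$

**The other pointers remain nearly uniform.** For $0\le r\le R$, let $\mathcal F_r$ be generated by $A$, $\Pi_{r+1}$ and $(b_v)_{v\in\tau_r}$. These $\sigma$-algebras increase with $r$. Let $\Delta_r$ be the total variation distance from uniform of the law of $(b_v)_{v\notin\tau_r}$ given $\mathcal F_r$. Then $\Delta_0=0$.

For $r\ge1$, fix a value $\pi$ of $\Pi_r^+$. In this part of the proof, entropies are in bits and refer to the law of $T$ given $\pi$. Let $\mathrm{def}(\pi)$ be the amount by which $\mathsf H(T)$ falls short of its maximum. Only Bob's announcements carry information about $T$, so $\mathbb E\,\mathrm{def}(\Pi_r^+)\le RN$.

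Write $T_{-v}$ for the table without $T_v$, and put $g_\pi(v,a)=\lambda-\mathsf H(T_v(a)\mid T_{-v})\ge0$. For each $v$, subadditivity of entropy gives
$$\sum_ag_\pi(v,a)\le\lambda2^D-\mathsf H(T_v\mid T_{-v})\le\mathrm{def}(\pi).$$

Conditioning further on $A$ and $\Pi_{r+1}$ does not change the law of $T$. By the chain rule, the entropy of $(b_v)_{v\notin\tau_r}$ given the remaining pointers then falls short of its maximum by at most $\sum_{v\notin\tau_r}g_\pi(v,a_v)$.

The law of $A$ given $\Pi_r^+$ equals its law given $\Pi_r$. A node outside $\tau_r$ is not exposed at time $r$, so its address has probability below $2^{-D/2}$ under this law. Therefore
$$\mathbb E\Big[\sum_{v\notin\tau_r}g_\pi(v,a_v)\ \Big|\ \pi\Big]\le2^{-D/2}\sum_v\sum_ag_\pi(v,a)\le2^{L-D/2}\,\mathrm{def}(\pi).$$
Pinsker's and Jensen's inequalities give $\mathbb E\Delta_r\le(2^{L-D/2}RN)^{1/2}$.

Let $\mathcal G$ be the event that $|\tau_{R+1}|\le\ell^5$ and $\Delta_r\le2^{-L}$ for all $r$. By (5), Markov's inequality and the choice of $D$,
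$$\Pr[\neg\mathcal G]\le R\,2^{-D}+R\,2^L(2^{L-D/2}RN)^{1/2}\le2^{-L}. \tag{6}$$

**Each heavy step makes little progress.** Let $e_r$ be the least $i$ with $v_i\notin\tau_r$. Then $e_0=0$, and success implies $e_{R+1}=d$. For $0\le r\le R$, both $v_{e_r}$ and $\tau_{r+1}$ are determined by $\mathcal F_r$. Put
$$X_r=2^{\lambda(e_{r+1}-e_r)}\,\mathbf 1\big\{|\tau_{r+1}|\le\ell^5,\ \Delta_r\le2^{-L}\big\}.$$

The set $\tau_r$ is closed under taking ancestors, so no node at or below $v_{e_r}$ belongs to it. If the pointers outside $\tau_r$ were exactly uniform, the path would reach a given vertex $j$ levels below $v_{e_r}$ with probability $2^{-\lambda j}$. Each possible value of $v_{e_{r+1}}$ would then contribute at most $1$ to $\mathbb E[X_r\mid\mathcal F_r]$.

That vertex is the root or a child of a node in $\tau_{r+1}$. So when the indicator is one, it has at most $1+2^\lambda\ell^5$ possible values. Since $X_r\le2^L$, the departure from uniformity adds at most $2^L\Delta_r\le1$. Hence
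$$\mathbb E[X_r\mid\mathcal F_r]\le2+2^\lambda\ell^5\le e^\Lambda .$$

The variables $X_0,\dots,X_{r-1}$ are determined by $\mathcal F_r$, so $\mathbb E\prod_{r=0}^RX_r\le e^{\Lambda(R+1)}$. If the analyst succeeds and $\mathcal G$ holds, this product equals $2^L$. Together with (6), this shows that she succeeds in the modified experiment with probability at most $2^{1-L}e^{\Lambda(R+1)}$.

Now (1) and (4) give
$$pL\log2\le\sum_{i\text{ light}}\min\{u_i^2,u_i\}+\Lambda(R+1)+2\log2,$$
which is the claimed bound. $\square$

*Proof of Theorem 6.5.* The adaptive analyst counts the table rows with parameter $\varepsilon/6$ and rounds to find $m$ and $d$. She then walks down the tree. At each node $v$ she uses Lemma 6.2 to read $a_v$ from the address rows, and again to read $T_v(a_v)$ from the table rows. She fails with probability at most $1/100+d(e^{-2D}+e^{-2\lambda})\le1/10$.

Measured by $c_\theta$, her first query costs at most $\varepsilon/6$. Her pointer queries cost at most $8\lambda d\cdot10/m\le\varepsilon/6$. Her address queries cost at most $8Dd\cdot100/(h^2\theta)\le\varepsilon/6$. So she always passes the filter $\sum_ic_\theta(\eta_i)\le\varepsilon/2$, which is valid for $(\varepsilon,\delta)$ by Lemma 3.4.

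A simulator finds the leaf with probability at least $0.65$ at every depth. We may assume that $K\le\log\ell$. Average Lemma 6.6 over the simulator's coins. Since $\min\{u^2,u,\Lambda\}\le G_\Lambda(u)$ and $\Lambda=o(L)$, every allowed depth satisfies
$$\mathbb E\sum_iG_\Lambda(\eta_im)\ge\frac L6=\frac m{6\kappa}.$$
The allowed values of $m$ form a doubling sequence of length at least $\lambda/2$, and all of them satisfy $K\theta m\le1$. Lemma 6.3 gives $K=\Omega(\lambda/\log\Lambda)=\Omega(\log\ell/\log\log\ell)$. $\square$

## References

[BCDE14] M. Bannister, Z. Cheng, W. Devanny and D. Eppstein. Superpatterns and universal point sets. *J. Graph Algorithms Appl.*, 2014.

[BS15] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

[BS16] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

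[DMNS06] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[DRV10] C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[FZ21] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

[KOV15] P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[KTH23] A. Koskela, M. Tobaben and A. Honkela. Individual privacy accounting with Gaussian differential privacy. *ICLR*, 2023.

[LM25] E. Leeman and P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871, 2025.

[Mon90] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 1990.

[MV16] J. Murtagh and S. Vadhan. The complexity of computing the optimal composition of differential privacy. *TCC*, 2016.

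[NW93] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[RHL+26] M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat and M. Lécuyer. Privacy filters are captured by residues: a characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.

[RM99] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 1999.

[RRUV16] R. Rogers, A. Roth, J. Ullman and S. Vadhan. Privacy odometers and filters: pay-as-you-go composition. *NeurIPS*, 2016. arXiv:1605.08294.

[ST22] A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv preprint, 2022.

[Ste25] T. Steinke. Open problem: selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.

[TKRH26] L. Tran, A. Koskela, O. Räisä and A. Honkela. $f$-differential privacy filters: validity and approximate solutions. arXiv:2602.06756, 2026.

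[WRRW23] J. Whitehouse, A. Ramdas, R. Rogers and Z. S. Wu. Fully adaptive composition in differential privacy. *ICML*, 2023.
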